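# The Optimal Regret of Welfare Maximization in Unknown Games without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ players who repeatedly play an unknown game and want to maximize social welfare. Each player sees only her own action and a noisy sample of her own payoff. We give one learning rule, requiring no messages, player labels or knowledge of the payoffs, that has logarithmic regret on every game with a strongly connected influence graph. Under Gaussian noise its leading constant is optimal on every such game with a unique optimum. The constant is the value of a convex program. Besides the Lai–Robbins constraints, the program has one constraint for each coalition, which must collect enough evidence that the other players affect it. The constant equals the centralized one when influence is strong, and it can be arbitrarily larger when influence is weak. We also show that logarithmic regret is impossible unless the number of players is known exactly.

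## 1 Introduction

We consider a repeated game between $n\ge2$ cooperating players. Player $i$ has $K_i$ actions, and $A=\prod_i[K_i]$ is the set of action profiles. The mean payoffs $u:A\to\mathbb R^n$ are arbitrary and unknown. In round $t$ the players simultaneously choose a profile $a(t)$, and player $i$ observes only
$$y_i(t)=u_i(a(t))+\xi_i(t),$$
where $\xi_i(t)$ is noise. The welfare of a profile is $\Phi(u(a))$ for a known function $\Phi$, such as the sum or the minimum. Let $W^*=\max_a\Phi(u(a))$ and $\Delta_a=W^*-\Phi(u(a))$. The objective is to minimize the regret
$$\mathcal R_T(u)=\mathbb E\sum_{t=1}^T\Delta_{a(t)} .$$

A player can learn about the preferences of others only through their effect on her payoff. We say that $j$ *influences* $i\neq j$ if $u_i(a)\ne u_i(a')$ for some profiles $a,a'$ that differ only in coordinate $j$. Such a pair is a *witness* of the edge $j\to i$, and $|u_i(a)-u_i(a')|$ is its *strength*.

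**Assumption 1 (Connectivity).** The directed influence graph is strongly connected. We then call the game *connected*.

Let $d_a$ be the Euclidean distance from $u(a)$ to $\{x:\Phi(x)\ge W^*\}$. For the sum, $d_a=\Delta_a/\sqrt n$. The Lai–Robbins constant of a controller who chooses the whole profile and sees all payoffs is
$$C_{\rm cen}(u)=\sum_{a:\Delta_a>0}\frac{2\Delta_a}{d_a^2}.$$
A *coalition* is a nonempty proper subset $S\subset[n]$. For $\eta\in(0,\infty)^A$ let
$$I_S(\eta)=\frac12\min_{f}\sum_{a\in A}\eta_a\,|u_S(a)-f(a_S)|^2 ,$$
where $f$ ranges over all $\mathbb R^S$-valued functions of the coalition's own actions. If each profile $a$ is played $\eta_a$ times, $I_S(\eta)$ measures the evidence against the hypothesis that nobody outside $S$ affects $S$. Define
$$C(u)=\inf\Big\{\sum_a\eta_a\Delta_a\ :\ \eta_a\ge \frac2{d_a^2}\text{ if }\Delta_a>0,\quad I_S(\eta)\ge1\text{ for every coalition }S\Big\}.\tag{1}$$
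Each $I_S$ is concave, so this is a convex program. We call a rule *consistent* if $\mathcal R_T=o(T^\alpha)$ for every $\alpha>0$ on every connected game.

**Theorem 1.** *Suppose that Assumptions 2 and 3 of Section 3 hold.*

*(a) There is a rule, the same for all players, such that on every connected game*
$$\limsup_{T\to\infty}\frac{\mathcal R_T(u)}{\log T}\le C(u)<\infty .$$
*Each player uses only $n$, $\Phi$, her own action set, her own history and private coins.*

*(b) Let the noise be standard Gaussian. Let $u$ be a connected game with a unique optimal profile or, more generally, one in which every player has an action that occurs in no optimal profile. Then every consistent rule satisfies*
$$\liminf_{T\to\infty}\frac{\mathcal R_T(u)}{\log T}\ge C(u).$$
*This holds even if the players have labels, know all action sets and share randomness.*

The coalition constraints can dominate. Section 5 gives a $2\times2$ game with influence strength $\gamma$ in which $C_{\rm cen}\le10$ and $C\ge4/\gamma^2$.

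## 2 Previous Work

Marden, Young and Pao (2014) showed that players who see only their own payoffs can learn to maximize the sum of payoffs. They assume the *interdependence* condition of Young (2009): at every profile, every coalition can change the payoff of some outsider. This implies Assumption 1, since the coalition's actions can be changed one at a time. Their rule needs exact payoffs, and its guarantee is stochastic stability, so at a fixed experimentation rate its regret is linear. Menon and Baras (2013) obtain convergence in probability with a decreasing rate, and Ramesh, Schmitt and Lygeros (2016) allow bounded disturbances. Babichenko (2012) studies what such completely uncoupled rules can achieve for Nash equilibria.

Later work falls broadly into two groups. The first keeps the game general and adds communication. Kiremitci, Donmez and Sayin (2026) and Kiremitci and Sayin (2026) learn socially optimal equilibria with players who exchange explicit signals.

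The second group forbids messages and restricts the game. Chang, Jafarnia-Jahromi and Jain (2022) assume that all players have the same mean payoff. In the multi-player bandit, players interact only through collisions. For that model Bistritz and Leshem (2018) adapt the dynamics of Marden, Young and Pao, Boursier and Perchet (2019) use collisions to send bits, and Wang et al. (2020) attain the centralized constant. Huang, Combes and Trinh (2022) and Pacchiano, Bartlett and Jordan (2023) obtain logarithmic regret without observing collisions, and Gan (2026) treats adversarial rewards. In these works the players know in advance which deviations carry a signal.

To our knowledge, no logarithmic regret bound was known for general games with noisy payoffs and no communication, and no lower bound beyond the centralized one.

Our proofs use several known ideas. Signalling by shifting another player's mean payoff by an unknown amount appears in Pacchiano, Bartlett and Jordan (2023). We rank the players by the coin-flipping election analyzed by Prodinger (1993). The pattern of a cheap estimate, a test at the optimal rate and a rarely used fallback appears in single-agent work by Lattimore and Szepesvári (2017) and Dong and Ma (2023). The lower bounds use the change of measure of Lai and Robbins (1985) and Graves and Lai (1997), and one of them adapts the cut-and-paste argument of communication complexity. The new ingredients are the coalition constraints and a distributed test that meets them with no loss in the constant.

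## 3 Assumptions and Notation

All players start in round 1. A *rule* gives each player's action as a function of a random seed and her own past payoffs. We write $K=|A|$, $O$ for the set of optimal profiles, and $\Delta_{\min}$ for the smallest positive gap. The number of plays of $a$ up to round $T$ is $N_a(T)$. The constant $c>0$, the $O(\cdot)$ and $o(\cdot)$ terms, and the meaning of "large" may depend on the game. The algorithm uses none of them.

**Assumption 2 (Noise).** Given the past and $a(t)$, we have $\mathbb E\,e^{\langle\theta,\xi(t)\rangle}\le e^{|\theta|^2/2}$ for all $\theta\in\mathbb R^n$.

This covers independent standard Gaussian noise and independent payoffs in $[0,1]$. For vectors $\theta_t$ fixed at the start of a block of rounds, it gives
$$\mathbb P\Big(\sum_t\langle\theta_t,\xi(t)\rangle\ge s\Big)\le\exp\Big(-\frac{s^2}{2\sum_t|\theta_t|^2}\Big),\qquad s\ge0.\tag{2}$$

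**Assumption 3 (Welfare).** The function $\Phi$ is symmetric and locally Lipschitz, and $s\mapsto\Phi(x+s\mathbf 1)$ is strictly increasing for every $x$. Moreover, $\Phi$ tends to $-\infty$ when any nonempty set of coordinates is set to $-H$ and $H\to\infty$.

Examples are the sum, the minimum, and the Nash product extended to $\mathbb R^n$ as $\prod_i\max(x_i,0)+\min(0,x_1,\dots,x_n)$.

**Weighted distances.** For an array $x:A\to\mathbb R^S$, let $\|x\|_\eta^2=\sum_a\eta_a|x(a)|^2$. Let $D_S(\eta,u)$ be the distance in this norm from $u_S$ to the subspace of arrays that depend only on $a_S$. Thus $I_S(\eta)=D_S(\eta,u)^2/2$. This distance is continuous and nondecreasing in $\eta\in(0,\infty)^A$, and
$$D_S(s\eta,u)=\sqrt s\,D_S(\eta,u),\qquad |D_S(\eta,u)-D_S(\eta,v)|\le\|u-v\|_\eta .\tag{3}$$

**Default actions.** Each player stores a *default* action, initially action 1. She plays it whenever she has no other instruction.

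## 4 Algorithm Overview and Analysis

Epoch $m=1,2,\dots$ ends at round $T_m=\lceil e^{m^2}\rceil$. It uses two subroutines. In $\mathrm{Census}(q)$ the participants try to rank themselves and agree on an estimate of the game, and a larger $q$ buys more reliability. In $\mathrm{Audit}$ they test whether the profile of defaults is optimal.

> **Algorithm 1: epoch $m$, for each player.**
>
> 1. **Propose.** Take part in $\mathrm{Census}(\lceil m^{1/6}\rceil)$.
> 2. **Test.** Run $\mathrm{Audit}$ on the result, and accept or reject.
> 3. **Repair.** If you rejected, take part in $\mathrm{Census}(m^3)$. If it returns a payoff table $v$, set your default to your coordinate of the lexicographically first maximizer of $\Phi(v(\cdot))$.
> 4. **Exploit.** Play your default until the epoch ends.

The timetable depends only on $n$ and $m$. In the finitely many epochs that are too short for it, the players play their defaults.

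The analysis has to overcome three difficulties.

1. The players must communicate without labels, and without knowing who influences whom or at which profiles.
2. The first census is too short to have error probability near $1/T_m$. The audit must therefore be sound even when the players disagree about the game and about their ranks.
3. A repair needs everybody. One rejection must spread to all players without increasing the leading constant, and a repair attempted by only some players must do no harm.

### 4.1 The Communication Protocol

The basic operation is $\mathrm{Or}(q)$. Each participant starts with a bit, and nonparticipants play their defaults. There are $q$ trials, each made of two halves of $q^2$ rounds.

In a trial, every participant draws a uniformly random action and plays it throughout the first half. If her bit is 0, she keeps that action in the second half. If her bit is 1, she draws an independent uniform action for the second half. She then sets her bit to 1 if her average payoffs in the two halves differ by more than $q^{-1/2}$. Her output is her bit after the last trial.

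**Lemma 2 (One-Bit Broadcast).** *For large $q$, given any past, the following hold with probability at least $1-e^{-cq}$.*

*(i) If all inputs are 0, then all outputs are 0.*

*(ii) If all $n$ players participate and some input is 1, then all outputs are 1.*

A player *broadcasts* a string by using one call per bit while the others input 0.

> **Algorithm 2: $\mathrm{Census}(q)$.**
>
> 1. Hold elections $p=1,\dots,n$. In election $p$, the unranked participants start as candidates. Repeat $q$ times: call $\mathrm{Or}(q)$, with a fair coin as each candidate's input and 0 as every other input; a candidate with input 0 and output 1 withdraws. The remaining candidates take rank $p$.
> 2. Just before election $n$, hold a *roll call*: one call of $\mathrm{Or}(q)$ in which exactly the unranked participants input 1. After election $n$, abort if you are unranked or your roll call output was 0.
> 3. Each rank in turn broadcasts her number of actions and her default, using $q$ bits for each. This defines a profile set $\widehat A$ and a profile $b\in\widehat A$, both indexed by rank. Abort if $|\widehat A|>q$, or if the entries for your rank differ from your own values.
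> 4. Play each profile of $\widehat A$ for $q^2$ rounds, in lexicographic order. This step is padded to $q^3$ rounds.
> 5. Each rank in turn broadcasts her average payoffs, clipped to $[-q,q]$ and rounded to the nearest multiple of $1/q$, using $2q^2$ bits. This defines a table $v:\widehat A\to\mathbb R^n$.
>
> Return your rank and the *plan* $(\widehat A,b,v)$. A player also aborts if a decoded message is malformed. A player who aborts plays her default and returns nothing.

The census takes $O(q^5)$ rounds, and there are at most $2^{4nq^2}$ possible plans. We say that it *succeeds* if all $n$ players return distinct ranks and the same plan and, after relabelling the players by rank, $\widehat A=A$, $b$ is the default profile and $\|v-u\|_\infty\le q^{-1/2}$. Relabelling does not affect welfare because $\Phi$ is symmetric.

**Lemma 3 (Census).** *For large $q$, given any past, the following hold with probability at least $1-e^{-cq}$. If all $n$ players participate, the census succeeds. If fewer participate, every participant aborts.*

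Lemmas 2 and 3 are proved in Appendix B.1.

### 4.2 The Audit

In epoch $m$ set
$$q=\lceil m^{1/6}\rceil,\qquad\tau=2q^{-1/2},\qquad\Lambda=\tau^{-1/2},\qquad\lambda=m^{2/3},\qquad M=\lceil2m^{1/3}\rceil+n .$$
For a plan $(\widehat A,b,v)$, put $\rho=\tau\sqrt{n|\widehat A|\Lambda}$ and $r=\sqrt2+\rho$. Let $\widehat d_a$ be the distance from $v(a)$ to $\{x:\Phi(x)\ge\Phi(v(b))\}$. An allocation $\eta\in(0,\Lambda]^{\widehat A}$ is *admissible* if
$$\eta_a\ge\min\{\Lambda,\ r^2/\widehat d_a^{\,2}\}\ \text{ for all }a,\qquad D_S(\eta,v)\ge r\ \text{ for every coalition }S .\tag{4}$$
Here $r^2/0=\infty$, so in particular $\eta_b=\Lambda$. The admissible allocations form a compact set.

The plan is *valid* if this set is nonempty and $\Phi(v(a))\le\Phi(v(b))+\sqrt\tau$ for all $a$. The allocation of a valid plan is the lexicographically first admissible minimizer of
$$\sum_a\eta_a\,|\Phi(v(b))-\Phi(v(a))| .\tag{5}$$

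> **Algorithm 3: $\mathrm{Audit}$.** Every possible plan has its own window of $Mq\lceil\lambda\Lambda\rceil$ rounds. A player with no valid plan rejects. A player with a valid plan and rank $p$ becomes *active* when that plan's window opens. She repeats the following stage $M$ times, as long as she is active.
>
> 1. For each $a\in\widehat A$ in lexicographic order, play $a_p$ for $\lceil\lambda\eta_a\rceil$ rounds and record the average payoff $\bar y_p(a)$.
> 2. Become inactive if $|\bar y_p(a)-v_p(a)|>\tau$ for some $a$.
>
> She accepts if she is still active after stage $M$, and rejects otherwise. In all other rounds she plays her default.

Separate windows turn every disagreement into an absence. During a stage, anyone who holds another plan or has already rejected plays a constant action. If the active players hold only a coalition $S$ of ranks, their mean payoffs depend on $a_S$ alone, and the coalition constraint makes one of them notice. If they hold all $n$ ranks, then they are all the players and they agree on the plan. In that case the first constraint in (4) exposes a suboptimal default.

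**Lemma 4 (Soundness).** *Let $m$ be large and let the default profile be suboptimal. Whatever the first census returned, all players reject with probability at least $1-e^{-2m}$.*

**Lemma 5 (Completeness and Cost).** *Let $m$ be large, let the default profile be optimal, and suppose that the first census succeeded. Then the plan is valid, and its allocation satisfies $\sum_a\eta_a\Delta_a\le C(u)+o(1)$, uniformly over successful outcomes. All players accept with probability at least $1-e^{-c\sqrt m}$.*

The proofs are in Appendices B.2 and B.3.

### 4.3 Bounding the Regret

We now prove Theorem 1(a). The finiteness of $C(u)$ is Proposition 7(a) below.

Let $\psi_m$ be the probability that the default profile is suboptimal after the repair step of epoch $m$. Apply Lemma 3 to this step, for large $m$. Except with probability $e^{-cm^3}$, a repair by everyone produces an optimal default profile, and a repair by fewer players changes nothing. By Lemma 4,
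$$\psi_m\le e^{-2m}\psi_{m-1}+e^{-cm^3}.$$
Hence $x_m=e^{m^2}\psi_m$ satisfies $x_m\le e^{-1}x_{m-1}+e^{m^2-cm^3}$, and therefore
$$\sum_mT_m\psi_m<\infty .\tag{6}$$

By (6), all exploitation steps together contribute $O(1)$ regret. The first three steps of epoch $m$ last $e^{O(m^{1/3})}$ rounds, which is at most $T_{m-1}$ for large $m$. So (6) also bounds by $O(1)$ their total regret in epochs that begin with a suboptimal default.

It remains to bound these three steps in an epoch that begins with an optimal default. The first census costs $O(m^{5/6})$. If it succeeds and everybody accepts, the repair costs nothing. By Lemma 5 the audit then costs
$$M\sum_a\lceil\lambda\eta_a\rceil\Delta_a\le M\lambda\,(C(u)+o(1))+O(M)=2mC(u)+o(m).$$
The complementary event has probability $O(e^{-cm^{1/6}})$. On that event the audit and the repair cost at most a polynomial in $m$, because during the audit each player leaves her default only in her own window. Their expected contribution is $o(1)$.

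Summing over epochs gives $\mathcal R_{T_m}\le(C(u)+o(1))m^2$. For $T_{m-1}<T\le T_m$ we have $\mathcal R_T\le\mathcal R_{T_m}$ and $\log T\ge(m-1)^2$. This proves Theorem 1(a). ∎

## 5 Lower Bounds and the Price of No Communication

In this section the noise is standard Gaussian. The usual change of measure compares what all players together observe in two games. We compare only what a coalition observes. In the second game the outsiders want a different outcome but have almost no way to say so.

**Lemma 6 (Isolation).** *Fix a consistent rule, a connected game $u$ and a coalition $S$. Suppose that some joint action of $S$ occurs in no optimal profile. If $f(a_S)=u_S(a)$ for all $a\in O$, then for every $\varepsilon>0$*
$$\liminf_{T\to\infty}\frac1{2\log T}\sum_{a\notin O}\mathbb E N_a(T)\,\big(|u_S(a)-f(a_S)|+\varepsilon\big)^2\ge1 .$$

Lemma 6 and Theorem 1(b) are proved in Appendix C.1. The next result compares $C$ with $C_{\rm cen}$. For a witness $e=\{a,a'\}$ of strength $\gamma_e$, call $(\Delta_a+\Delta_{a'})/\gamma_e^2$ its cost. Let $\kappa(u)$ be the least total cost of a strongly connected spanning subgraph of the influence graph, with one witness chosen for each edge.

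**Proposition 7 (Price of No Communication).** *Let $u$ be connected.*

*(a) $C_{\rm cen}(u)\le C(u)\le C_{\rm cen}(u)+4\kappa(u)$.*

*(b) If the edges that have a witness with $\gamma_e^2\ge d_a^2+d_{a'}^2$ form a strongly connected graph on $[n]$, then $C(u)=C_{\rm cen}(u)$.*

*(c) Let $\Phi$ be the sum, and let two players choose $x,y\in\{0,1\}$, with $u_1=-x-\gamma y$, $u_2=-y-\gamma x$ and $0<\gamma\le1$. Then*
$$C_{\rm cen}(u)=\frac{10}{1+\gamma},\qquad \frac{4(1+\gamma)}{\gamma^2}\le C(u)\le\frac{4(1+\gamma)}{\gamma^2}+2 .$$

The last result examines our hypotheses. Its third part shows that the $1/\gamma^2$ price remains even if consistency is required only on the smaller class of Marden, Young and Pao.

**Theorem 8.** *Let $\Phi$ be the sum.*

*(a) If an edge of an influence graph lies on no directed cycle, then no rule has sublinear regret on all games with that graph.*

*(b) Suppose that the same rule is used with $n$ and with $n+1$ players and is consistent in both cases. Then $\mathcal R_T(u)/\log T\to\infty$ on every connected $n$-player game that has a suboptimal profile.*

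*(c) For each $0<\gamma\le1/4$ there are two interdependent $2\times2$ games $u,u'$, both with $C_{\rm cen}\le15$ and with $C$ at most an absolute constant times $\gamma^{-2}$, such that every rule that is consistent on interdependent games satisfies*
$$\liminf_{T\to\infty}\frac{\mathcal R_T(u)+\mathcal R_T(u')}{\log T}\ge\frac1{5\gamma^2}.$$

The proofs are in Appendices C.2 and C.3.

## 6 Conclusion

Players who observe only their own noisy payoffs can maximize welfare with logarithmic regret in every connected game. The optimal constant is that of a central controller who must also establish, for every coalition, that the other players affect it.

Our guarantee is asymptotic. The lower-order terms are very large, and the rule uses a common clock and growing memory. We do not determine the optimal constant when every action of some player occurs in an optimal profile, or when consistency is required only on interdependent games. It would also be valuable to attain $C(u)$ with lower-order terms that are polynomial in the parameters of the game.

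## Appendix A Guide to the Appendix

Appendix B proves the lemmas of Section 4, and Appendix C proves the results of Section 5. Appendix D contains the change-of-measure inequality used in the lower bounds.

## Appendix B Missing Proofs for the Algorithm

### B.1 Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** By (2), with probability at least $1-4nqe^{-q/8}$, every player's average noise in every half-trial is at most $q^{-1/2}/2$ in absolute value. Call this event $\mathcal E$. If all bits are 0, the two halves of a trial use the same profile, so on $\mathcal E$ no bit changes. This proves (i).

For (ii), fix one witness for each edge. Take $q$ so large that all their strengths exceed $2q^{-1/2}$. At the start of a trial, let $J\neq\emptyset$ be the set of players whose bit is 1. If $J\ne[n]$, choose an edge $j\to i$ leaving $J$, with witness $a,a'$. Call the trial *lucky* if $J=[n]$, or if its first half uses $a$ and its second half uses $a'$.

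Given the past, a trial is lucky with probability at least $K^{-2}$. On $\mathcal E$, a lucky trial with $J\ne[n]$ adds $i$ to $J$. Form $n$ disjoint groups of $\lfloor q/n\rfloor$ trials. Every group contains a lucky trial, except with probability at most $n(1-K^{-2})^{\lfloor q/n\rfloor}$. This proves (ii). ∎

**Proof of Lemma 3.** There are $O(q^2)$ calls of $\mathrm{Or}(q)$. After decreasing $c$, we may assume that the conclusions of Lemma 2 hold in all of them.

By (i), a candidate withdraws only if another candidate had input 1, and that candidate stays. So every election that has a candidate ranks at least one player, even if some signals are missed. With at most $n-1$ participants, all of them are ranked before the roll call. By (i) they all get output 0 there and abort.

Now suppose that everyone participates. Two candidates both survive an election only if all their $q$ coins agree. Except with probability $n^32^{-q}$, each election therefore ranks exactly one player, and the roll call returns 1. For large $q$ we have $K\le q$ and $\|u\|_\infty\le q$, so nobody aborts and all broadcasts are exact. By (2), every average in step 4 is within $q^{-1/2}/2$ of its mean, except with probability $2nKe^{-q/8}$. Clipping does not increase the error, and rounding adds at most $1/(2q)$. ∎

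### B.2 Proof of Lemma 4

Fix a valid plan and a stage of its window that begins with an active player, and condition on the past. Let $S$ be the set of ranks held by active players. Choose one active representative for each rank in $S$. For $p\in S$, let $\mu_p(a)$ be the true mean payoff of representative $p$ in the rounds assigned to $a$. We claim that
$$\|v_S-\mu\|_\eta\ge r.\tag{7}$$

*Case 1: $S\ne[n]$.* Each active player plays a coordinate of $a_S$, and every other player plays a constant action. So $\mu(a)$ depends only on $a_S$, and (7) follows from (4).

*Case 2: $S=[n]$.* There are exactly $n$ players, so all of them hold this plan, with distinct ranks. Each checked her own entries in step 3 of the census. After relabelling, $\widehat A=A$, $\mu=u$, and $b$ is the true default profile, which is suboptimal.

Choose $c_0>0$ such that $|\Phi(x)-\Phi(u(a))|\le\Delta_{\min}/3$ whenever $a\in A$ and $|x-u(a)|\le c_0$. Since $|\widehat A|=K$, we have $r\to\sqrt2$. Thus for large $m$, $\Lambda c_0^2\ge r^2$ and $\sqrt\tau<\Delta_{\min}/3$.

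If $|v(b)-u(b)|\ge c_0$, then (7) follows from $\eta_b=\Lambda$. Otherwise $\Phi(v(b))\le W^*-2\Delta_{\min}/3$. Let $a$ be optimal. Then $\Phi(u(a))\ge\Phi(v(b))$, so $|v(a)-u(a)|\ge\widehat d_a$. Validity gives $\Phi(v(a))<W^*-\Delta_{\min}/3$, so also $|v(a)-u(a)|>c_0$. By (4),
$$\eta_a|v(a)-u(a)|^2\ge\min\{\Lambda c_0^2,\ r^2\}=r^2 .$$
This proves (7).

Let $w=(v_S-\mu)/\|v_S-\mu\|_\eta$. If nobody becomes inactive in this stage, the averages of the representatives satisfy $\|\bar y-v_S\|_\eta\le\rho$. By (7),
$$\sum_a\eta_a\langle w(a),\bar y(a)-\mu(a)\rangle\ge r-\rho=\sqrt2 .$$
The left side is a linear combination of the noise. Its squared coefficients sum to $\sum_a\eta_a^2|w(a)|^2/\lceil\lambda\eta_a\rceil\le1/\lambda$. By (2), the conditional probability that nobody becomes inactive is at most $e^{-\lambda}$.

If some holder of the plan accepts, then players become inactive in at most $n-1$ stages. So there are $M-n+1$ stages that begin with an active player and in which nobody becomes inactive. At most $n$ plans are held. A union bound over plans and sets of stages bounds the probability that anyone accepts by
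$$nM^{n-1}e^{-\lambda(M-n+1)}\le nM^{n-1}e^{-\lambda}e^{-2m}.$$
For large $m$ this is at most $e^{-2m}$. ∎

### B.3 Proof of Lemma 5

Relabel the players by rank, so that $\|v-u\|_\infty\le\tau/2$. Since $b$ is optimal and $\Phi$ is locally Lipschitz, there is a constant $L$ such that
$$|\Phi(v(b))-\Phi(v(a))-\Delta_a|\le L\tau\quad\text{for all }a.$$
For large $m$ this gives $\Phi(v(a))\le\Phi(v(b))+\sqrt\tau$. It also shows that, for every $\eta\le\Lambda$, the objective (5) is within $KL\Lambda\tau=KL\sqrt\tau$ of $\sum_a\eta_a\Delta_a$.

Next, $\widehat d_a\le|v(a)-v(b)|$ is bounded. Along any sequence of successful outcomes with $m\to\infty$, the points that attain $\widehat d_a$ are therefore bounded. By continuity, their limit points lie in $\{\Phi\ge W^*\}$. Hence $\widehat d_a\ge d_a-o(1)$, uniformly over successful outcomes.

Fix $\varepsilon>0$ and a feasible point $\eta^\circ$ of (1) with cost at most $C(u)+\varepsilon$. Let $\eta'_a=(1+\varepsilon)\eta^\circ_a$ for $a\notin O$, and $\eta'_a=\Lambda$ for $a\in O$. For large $m$ we have $(1+\varepsilon)\eta^\circ\le\eta'\le\Lambda$. Since $\rho\to0$ and $\widehat d_a\ge d_a-o(1)$, the first condition in (4) holds for large $m$. So does the second, because (3) gives
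$$D_S(\eta',v)\ge D_S(\eta',u)-\rho\ge\sqrt{2(1+\varepsilon)}-\rho\ge r .$$
Thus $\eta'$ is admissible and the plan is valid. The minimizer $\eta$ of (5) satisfies
$$\sum_a\eta_a\Delta_a\le(1+\varepsilon)(C(u)+\varepsilon)+2KL\sqrt\tau .$$
Since $\varepsilon$ was arbitrary, the cost bound follows.

Finally, $\eta_a$ is bounded below by a positive constant, because $\widehat d_a$ is bounded. While everybody is active, the scheduled profiles are actually played. A first rejection then requires an average noise above $\tau/2$ in absolute value. By (2), this has probability at most $2nKM\exp(-c\lambda\tau^2)$, and $\lambda\tau^2\ge2\sqrt m$. ∎

## Appendix C Missing Proofs for the Lower Bounds

### C.1 Proofs of Lemma 6 and Theorem 1(b)

**Proof of Lemma 6.** Let $O_S=\{a_S:a\in O\}$, and choose a profile $z$ with $z_S\notin O_S$. Define a game $u'$ by
$$u'_i(a)=f_i(a_S)+\frac{\varepsilon}{\sqrt{|S|}}\mathbf 1\{a=z\}\quad(i\in S),\qquad u'_i(a)=-H\,\mathbf 1\{a\ne z\}\quad(i\notin S).$$
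Every player has at least two actions, since $u$ is connected. So in $u'$ every member of $S$ and every outsider influence each other, and $u'$ is connected. By Assumption 3, $z$ is its unique optimum when $H$ is large.

Apply Lemma 9 (Appendix D) to the record made of the seeds and payoffs of $S$, under $u$ and under $u'$. In both games, $a_S(t)$ is the same function of the past record. Take $g_t=f(a_S(t))$ and $e_t=\varepsilon\mathbf 1\{a_S(t)=z_S\}$. The hypothesis of the lemma holds whatever the outsiders do in $u'$. Rounds with $a(t)\in O$ contribute zero, so the divergence is at most
$$\frac12\sum_{a\notin O}\mathbb EN_a(T)\big(|u_S(a)-f(a_S)|+\varepsilon\big)^2 .$$

Let $E_T$ be the event that $a_S(t)\in O_S$ in at least half of the first $T$ rounds. By consistency and Markov's inequality, its probability tends to 1 under $u$ and is at most $T^{-1+o(1)}$ under $u'$. The second part of Lemma 9 completes the proof. ∎

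**Proof of Theorem 1(b).** We may assume that the limit inferior is finite. Pass to a sequence of horizons that attains it and along which $\mathbb EN_a(T)/\log T\to\eta_a$ for every $a\notin O$. We must show that $\sum_{a\notin O}\eta_a\Delta_a\ge C(u)$.

Fix $a\notin O$, and let $x$ be a nearest point to $u(a)$ in $\{\Phi\ge W^*\}$. Replace $u(a)$ by $x+\varepsilon\mathbf 1$, with $\varepsilon>0$. The new game has $a$ as its unique optimum. It is connected for all but finitely many $\varepsilon$, since each old witness loses its strength for at most one value. Apply Lemma 9 to the record of all players, with $e_t=0$ and the event $\{N_a(T)\le T/2\}$. This gives $\eta_a|x+\varepsilon\mathbf 1-u(a)|^2\ge2$. Letting $\varepsilon\to0$ yields $\eta_a\ge2/d_a^2$.

By the hypothesis on $u$, Lemma 6 applies to every coalition. Letting $\varepsilon\to0$ there gives
$$\frac12\sum_{a\notin O}\eta_a|u_S(a)-f(a_S)|^2\ge1\qquad\text{whenever } f(a_S)=u_S(a)\text{ for all }a\in O.\tag{8}$$

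Extend $\eta$ to $\eta^H$ by setting $\eta^H_a=H$ on $O$. We claim that $\lim_{H\to\infty}I_S(\eta^H)\ge1$. The minimizers $f^H$ are weighted averages of values of $u_S$, so a subsequence converges to some $f$. If the limit were below 1, the terms of weight $H$ would force $f(a_S)=u_S(a)$ on $O$. The remaining terms would then contradict (8).

It follows that for each $\varepsilon>0$, the allocation $(1+\varepsilon)\eta^H$ is feasible in (1) when $H$ is large. Its cost is $(1+\varepsilon)\sum_{a\notin O}\eta_a\Delta_a$. Let $\varepsilon\to0$. ∎

### C.2 Proof of Proposition 7

Let $h(s,s')=(1/s+1/s')^{-1}$. Consider an edge $j\to i$ with $j\notin S$ and $i\in S$, and a witness $e=\{a,a'\}$ for it. Since $a_S=a'_S$, keeping only the two corresponding terms gives
$$I_S(\eta)\ge\tfrac12\gamma_e^2\,h(\eta_a,\eta_{a'}).\tag{9}$$
Every strongly connected spanning subgraph has an edge entering every coalition.

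(a) The first inequality is immediate from (1). For the second, start from $\eta_a=2/d_a^2$ off $O$ and $\eta_a=1$ on $O$. For each witness $e$ in a subgraph attaining $\kappa(u)$, add $4/\gamma_e^2$ to both of its profiles. The result is feasible by (9), and its cost is $C_{\rm cen}(u)+4\kappa(u)$.

(b) Take $\eta_a=2(1+\varepsilon)/d_a^2$ off $O$, and let $\eta_a\to\infty$ on $O$, where $d_a=0$. For each of the given witnesses,
$$\frac2{h(\eta_a,\eta_{a'})}\to\frac{d_a^2+d_{a'}^2}{1+\varepsilon}<\gamma_e^2 .$$
By (9), $\eta$ is eventually feasible. Its cost is $(1+\varepsilon)C_{\rm cen}(u)$, and $\varepsilon>0$ is arbitrary.

(c) Here $\Delta_{xy}=(1+\gamma)(x+y)$ and $2/d_a^2=4/\Delta_a^2$, which gives $C_{\rm cen}$. Moreover
$$I_{\{1\}}(\eta)=\tfrac{\gamma^2}2\big(h(\eta_{00},\eta_{01})+h(\eta_{10},\eta_{11})\big)\le\tfrac{\gamma^2}2(\eta_{01}+\eta_{11}),$$
and symmetrically for player 2. Adding the two constraints gives $\eta_{10}+\eta_{01}+2\eta_{11}\ge4/\gamma^2$, which proves the lower bound. For the upper bound, take $\eta_{10}=\eta_{01}=2/\gamma^2$, $\eta_{11}=(1+\gamma)^{-2}$ and $\eta_{00}$ large. ∎

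### C.3 Proof of Theorem 8

(a) Take a game with the given graph, and let $j\to i$ lie on no cycle. Let $S$ consist of $j$ and all players with a directed path to $j$. Then $i\notin S$ and no edge enters $S$, so $u_S$ depends only on $a_S$.

For $k\in\{1,2\}$, add $H\mathbf 1\{a_j=k\}$ to $u_i$. For large $H$ the influence graph is unchanged, and every optimal profile has $a_j=k$. The actions of $S$ have the same law in the two games. Hence the two regrets sum to $\Omega(T)$.

(b) Add a player with two actions, and run the proof of Lemma 6 with $S=[n]$, $f=u$ and $z_S$ any suboptimal profile of $u$. The game $u'$ is a connected game of $n+1$ players, and the members of $S$ use the same rule in $u$ and $u'$. That proof gives
$$\liminf_{T\to\infty}\frac1{\log T}\sum_{a\notin O}\mathbb EN_a(T)\ge\frac2{\varepsilon^2}$$
for every $\varepsilon>0$.

(c) Players 1 and 2 choose $x,y\in\{0,1\}$. Consider the games
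$$u_1=-\alpha x-\gamma y,\qquad u_2=\beta x-y .$$
Let $u$, $u'$ and $u''$ correspond to $(\alpha,\beta)=(\gamma,-1)$, $(1,2\gamma)$ and $(\gamma,2\gamma)$. All three are interdependent. In $u$ and $u'$ the optimum is $(0,0)$, and all positive gaps are at least $1/2$. Direct calculation gives $C_{\rm cen}\le15$, and Proposition 7(a) gives the bound on $C$. The game $u''$ takes player 1's payoffs from $u$ and player 2's from $u'$. Its unique optimum is $(1,0)$.

Run the rule on $u$ and on $u'$, with the same seeds and independent noise. Let $(x_t,y_t)$ and $(x'_t,y'_t)$ be the profiles played. Form a record from the seeds, player 1's payoffs in the first run, and player 2's payoffs in the second. We compare it with the full record of a run on $u''$.

On the spliced record, the rule prescribes the profile $(x_t,y'_t)$. Apply Lemma 9 with $e_t=0$, taking $g_t$ to be $u''$ at the prescribed profile. The actual mean is $m_t=(u_1(x_t,y_t),u'_2(x'_t,y'_t))$, so
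$$|m_t-g_t|^2=\gamma^2\mathbf 1\{y_t\ne y'_t\}+4\gamma^2\mathbf 1\{x_t\ne x'_t\}.$$
This is at most $5\gamma^2$, and it vanishes when both runs play $(0,0)$. The expected number of other rounds is at most $2(\mathcal R_T(u)+\mathcal R_T(u'))$. So the divergence is at most $5\gamma^2(\mathcal R_T(u)+\mathcal R_T(u'))$.

Consider the event that player 1 plays 0 in at least half of the first $T$ rounds. By consistency, its probability tends to 1 for the spliced record and is at most $T^{-1+o(1)}$ under $u''$. The second part of Lemma 9 gives the claim. ∎

## Appendix D An Ancillary Technical Lemma

**Lemma 9 (Change of Measure with Hidden Actions).** *Let $P_T$ and $P'_T$ be the laws of two records $(\omega,Z_1,\dots,Z_T)$ and $(\omega',Z'_1,\dots,Z'_T)$, where $\omega$ and $\omega'$ have the same law. Suppose that $Z_t\sim N(m_t,I)$ given some $\sigma$-field containing $(\omega,Z_{<t})$, and likewise that $Z'_t\sim N(m'_t,I)$. Let $g_t$ and $e_t$ be functions of the past record such that*
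$$|m'_t-g_t(\omega',Z'_{<t})|\le e_t(\omega',Z'_{<t})$$
*always holds. Then*
$$\mathrm{KL}(P_T\|P'_T)\le\frac12\sum_{t=1}^T\mathbb E\big(|m_t-g_t(\omega,Z_{<t})|+e_t(\omega,Z_{<t})\big)^2 .$$
*Moreover, if some events $E_T$ satisfy $P_T(E_T)\to1$ and $P'_T(E_T)\le T^{-1+o(1)}$, then $\liminf_T\mathrm{KL}(P_T\|P'_T)/\log T\ge1$.*

**Proof.** Fix a value of the past record. The two conditional laws of the next observation are mixtures of the Gaussians $N(m_t,I)$ and $N(m'_t,I)$, respectively. Couple the two mixing laws independently. By joint convexity of the divergence, the conditional divergence is at most $\frac12\mathbb E|m_t-m'_t|^2$. We also have $|m_t-m'_t|\le|m_t-g_t|+e_t$. The chain rule now gives the first claim.

The second claim follows from the data-processing bound
$$\mathrm{KL}(P_T\|P'_T)\ge P_T(E_T)\log\frac1{P'_T(E_T)}-\log2 .\qquad∎$$
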